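# A Counting Proof of the 3/2-Approximation Guarantee for Some Minimum-Cost Graph Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Couëtoux gave a greedy $\frac32$-approximation algorithm for finding a cheapest forest whose components all have at least $k$ vertices. Davis and Williamson extended it to every problem defined by a downwards monotone 0-1 function and nonnegative edge costs, and Ranjbarzadeh, Williamson, and Yaghoubizade recently simplified the analysis. We give a still simpler proof of the general theorem. It rests on one short counting lemma, which holds for every infeasible set of edges and does not refer to the run of the algorithm.

## 1 Introduction

In the *constrained forest problem*, the input is an undirected graph $G=(V,E)$, a cost $c(e)\ge 0$ for each edge, and a positive integer $k$. We must buy edges as cheaply as possible so that no connected component has fewer than $k$ vertices. Edge cover ($k=2$) and minimum spanning tree ($k=|V|$) are tractable special cases, but each fixed $k\ge3$ gives an NP-hard problem [2, 10]. One therefore looks for an *$\alpha$-approximation algorithm*, which runs in polynomial time and always comes within a factor $\alpha$ of the optimal cost.

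Imielińska, Kalantari, and Khachiyan [10] obtain $\alpha=2$ by adapting Kruskal's algorithm. Goemans and Williamson [8] carry this guarantee over to a wider class of problems. A function $h:2^V\to\{0,1\}$ is *downwards monotone* if $h(S)=1$ implies $h(S')=1$ whenever $\emptyset\ne S'\subseteq S$. An edge set is *feasible* for $h$ if it has an edge leaving each nonempty $S\subsetneq V$ with $h(S)=1$, and the task is to find a cheapest feasible set. Setting $h(S)=1$ exactly when $|S|<k$ recovers the constrained forest problem. Other choices of $h$ model location-design and location-routing problems.

Couëtoux [4] lowers the factor to $\frac32$ for the constrained forest problem. His algorithm is willing to pay double for an edge that repairs two undersized components at once. Davis and Williamson [6] prove that the same rule achieves $\frac32$ for all downwards monotone functions; see also the joint journal version [5]. Their proof grows dual variables on a bidirected graph and orients both the algorithm's forest and an optimal one.

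The simplest earlier analysis that we know of is due to Ranjbarzadeh, Williamson, and Yaghoubizade [11]. They root each optimal tree at the two ends of its most expensive edge and order the vertices by tree and depth. They use this order to maintain representatives of the components as the algorithm runs, and they charge each purchase to one or two representatives. They then show that the edge from a vertex to its parent remains available until that vertex is charged, and bound the charges to the roots separately.

In this paper we prove the theorem of Davis and Williamson with no dual variables, roots, vertex order, or representatives. We list the cost of each edge of an optimal forest and half the cost of each of its trees, so the list sums to $\frac32$ times the optimum. We show that whenever $s$ components still need an edge, their number can be reduced at a cost per component no greater than the $s$th largest entry of the list. Summing over the iterations gives the theorem. This one statement replaces the five lemmas of [11], and its proof does not need to know how the current components were formed.

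Several ingredients come from earlier work. We take the ratio form of the algorithm and its terminology from [11]. The last step of our lemma finds either one doubly useful edge or two useful edges in an optimal tree. Versions of this alternative appear in [6, Lemma 8] and [11, Lemma 5], and the latter also uses half the cost of the tree. Bounding a greedy ratio in terms of the work remaining is familiar from set cover [3], and comparing with sorted optimal costs is familiar from matroids [7]. Our contribution is the list, together with the count that makes the earlier bookkeeping unnecessary. The proof relies on none of the cited results.

Section 2 states the algorithm, Section 3 proves the guarantee, and Section 4 closes with a question.

## 2 The algorithm

Throughout, $h$ is downwards monotone and can be evaluated in polynomial time, and the instance has a feasible solution. Call a nonempty vertex set $S$ *small* if $h(S)=1$ and *big* otherwise. Monotonicity says that every superset of a big set is big. Since $h(V)$ plays no part in feasibility, we take $V$ to be big.

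The *components* of an edge set $F$ are those of $(V,F)$, including isolated vertices. A set $F$ is feasible if and only if it has no small component. Indeed, no edge of $F$ leaves a component; conversely, a small set that no edge of $F$ leaves is a union of components, all of them small.

An edge is *available* for $F$ if it leaves a small component of $F$. An available edge is *good* if it joins two small components whose union is big. Adding an available edge $e$ lowers the number of small components by
$$
\Delta_F(e)=\begin{cases}2&\text{if $e$ is good,}\\ 1&\text{otherwise.}\end{cases}
$$
We call $c(e)/\Delta_F(e)$ the *ratio* of $e$.

> $F\leftarrow\emptyset$
>
> **while** $F$ has a small component **do**
>
> &emsp;add to $F$ an available edge of least ratio, breaking ties arbitrarily
>
> **return** $F$

**Algorithm 1:** The greedy algorithm.

Because the instance is feasible, some edge of $G$ leaves each small component, so the required edge exists. Each iteration merges two components. Hence the algorithm returns a feasible solution in polynomial time.

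Davis and Williamson [6] phrase the choice differently. They compare a cheapest good edge $e$ with a cheapest available edge $e'$, taking $e$ if it exists and $c(e)\le 2c(e')$, and $e'$ otherwise. This selects an edge of least ratio, so every run of their algorithm is a run of Algorithm 1. Our convention on $h(V)$ changes no choice: that value is consulted only when two components remain, and then a cheapest edge between them is taken in any case.

## 3 Analysis of the algorithm

### 3.1 Some preliminaries

Write $c(X)$ for the total cost of the edges of $X$, and let $n=|V|$. Fix an optimal solution $F^*$. Deleting an edge of a cycle preserves the components and does not raise the cost, so we may assume that $F^*$ is a forest. The vertex sets of its trees are big, and they partition $V$.

Form a list of numbers, with repetitions, to which each tree $T$ of $F^*$ contributes

- the entry $c(e)$ for each edge $e$ of $T$, and
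- one extra entry, $\frac12c(T)$.

Each tree contributes as many entries as it has vertices. Sort the list as $b_1\ge b_2\ge\dots\ge b_n\ge0$. By construction,
$$
b_1+\dots+b_n=\tfrac32\,c(F^*). \tag{1}
$$

### 3.2 Proof of the performance guarantee

**Lemma 1.** *If $F\subseteq E$ has exactly $s\ge1$ small components, then some edge available for $F$ has ratio at most $b_s$.*

We first deduce the theorem.

**Theorem 1** (Davis and Williamson [6]). *On every feasible instance with nonnegative costs and a downwards monotone function $h:2^V\to\{0,1\}$, Algorithm 1 returns a feasible solution of cost at most $\frac32$ times the optimum.*

*Proof.* Apply Lemma 1 to an iteration that starts with $s$ small components. If the iteration ends with $s-1$, it pays at most $b_s$. If it ends with $s-2$, it pays at most $2b_s\le b_s+b_{s-1}$. No index is used by two iterations, so by (1) the total paid is at most $\frac32c(F^*)$. $\square$

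*Proof of Lemma 1.* Let $r$ be the least ratio of an available edge. Then every available edge costs at least $r$, and every good edge costs at least $2r$. To show that $b_s\ge r$, we need $s$ entries of value at least $r$. Each small component of $F$ meets some tree of $F^*$. It therefore suffices to show that a tree $T$ meeting exactly $q$ small components contributes at least $q$ such entries.

Let $a$ be the number of available edges in $T$. These edges supply $a$ such entries, so we may assume that $q>a$.

Deleting the available edges cuts $T$ into $a+1$ connected pieces. A small component that meets a piece contains the whole piece, since every edge leaving that component is available. As $q\ge a+1$ disjoint small components meet $T$, it follows that $q=a+1$ and that each of them contains exactly one piece. Their union thus contains all vertices of $T$, and so it is big.

This rules out $a=0$, and it shows that if $a=1$ then the available edge of $T$ is good. Hence $T$ contains a good edge or two available edges. Either way $\frac12c(T)\ge r$, and the extra entry of $T$ is the one entry still needed. $\square$

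This completes the analysis. We add two remarks.

*Remark 1.* The bound is attained. Take the constrained forest problem with $k=2$ on a path of three unit-cost edges. The two end edges form the optimum, so the list is $1,1,\frac12,\frac12$. The algorithm may begin with the middle edge, paying $b_4+b_3$. It must then pay $b_2$ and $b_1$ for the end edges, for a total of $3$ against an optimum of $2$.

*Remark 2.* The same proof gives the refined guarantee of [11]. Let $c_1(T)\ge c_2(T)$ be the two largest edge costs in $T$, with missing values taken as $0$. A good edge in $T$ forces $\frac12c_1(T)\ge r$, and two available edges force $c_2(T)\ge r$. We may therefore use $\max\{\frac12c_1(T),c_2(T)\}$ as the extra entry of $T$, and the output $F$ satisfies
$$
c(F)\le c(F^*)+\sum_T\max\left\{\tfrac12c_1(T),\,c_2(T)\right\}.
$$
In particular, if $c_1(T)\le M\,c(T)$ for every tree $T$ of $F^*$, the factor is at most $\min\{1+M,\frac32\}$, as in [11, Corollary 2].

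## 4 Conclusion

The proof draws on monotonicity for two facts: every edge leaving a small component lowers the number of small components, and any set containing an optimal tree is big. Both can fail for the Steiner forest problem, where a set is small if it separates a demand pair. Factors below 2 are now known for that problem [1, 9], and the authors of [11] ask whether ideas from Couëtoux's algorithm can lead to simpler ways of obtaining them. Our proof suggests a concrete form of their question. Is there a measure of progress for Steiner forest, perhaps with paths or trees bought in place of single edges, for which an analogue of Lemma 1 holds with a list summing to at most $2-\varepsilon$ times the optimum, for a constant $\varepsilon>0$?
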